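# Global Optimization by Smoothed Functional Gradient Search: Heavy-Tailed $q$-Gaussian Kernels Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed functional (SF) algorithms are often used in the hope that smoothing will carry a gradient search past local minima. We prove that this can be achieved for general smooth objectives, and we determine which kernels achieve it. For an objective $J$ on $\mathbb R^N$ of Hölder smoothness $\alpha\in(0,2]$, we smooth $e^{-\lambda J}$ and treat the smoothing parameter as a search variable. The resulting functional has only nearly optimal local maximizers, for every $J$ and all large $\lambda$, if and only if the kernel is a $q$-Gaussian with $1+\frac{2}{N+\alpha}<q<1+\frac2N$. Every other even density fails, including the Gaussian. For this range of $q$ we give a stochastic gradient algorithm with square-summable step-sizes, no injected noise and no restarts. From almost every initial point, its cost converges almost surely to within $O(N\log\lambda/\lambda)$ of the global minimum. If the minimizer is unique and $\lambda$ increases slowly, the iterates converge to it almost surely from every initial point. No convexity or nondegeneracy is assumed.

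**Keywords:** Smoothed functional algorithms, $q$-Gaussian perturbations, global optimization, stochastic approximation, maximum principle.

## 1 Introduction

In simulation optimization one tunes a parameter $\theta\in\mathbb R^N$ using only noisy observations of a cost $J(\theta)$. The standard methods estimate a gradient from perturbed simulations and follow it [1, 2]. Their iterations are cheap, but they stop at local minima.

The smoothed functional (SF) method of Katkovnik and Kulchitsky [3] and Rubinstein [4] convolves the cost with a kernel of width $\beta$. Since convolution can erase local minima, Styblinski and Tang [5] used it for nonconvex problems, with Gaussian and Cauchy kernels. Bhatnagar [6] developed Newton based versions. Ghoshdastidar, Dukkipati and Bhatnagar [7, 8] then introduced gradient and Newton algorithms with $q$-Gaussian kernels, motivated by the exploration that power-law tails provide. Their convergence results are local. In the conclusions of [8], they suggest varying $\beta$ during the search in order to approach the global minimum. Heavy tails have similarly been advocated for annealing [9, 10] and for evolution strategies that adapt their own scale [11].

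This leaves two questions. Can an SF gradient search be made globally convergent for general objectives? If so, is there a mathematical reason to use a $q$-Gaussian, and for which $q$?

Existing global guarantees rest on other mechanisms. Graduated optimization [12] assumes that the minimizers of successive smoothings lie close together. Gaussian homotopy with a gradient update of $\beta$ [13] is guaranteed to find stationary points. Annealed stochastic approximation [14, 15] retains enough noise to cross barriers, and converges in probability. Model reference adaptive search [16] keeps sampling from a fixed distribution. The closest result is that of Xu [17], who applies Gaussian smoothing to an exponential transform of the objective. For fixed $\beta$ and a unique optimizer, a large enough exponent, depending on the objective and on $\beta$, leads the search close to that optimizer.

In this paper we use the same transform and perform gradient ascent on
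$$u(\theta,\beta)=\mathsf E\,e^{-\lambda J(\theta+\beta\eta)}$$
in $\theta$ and $\beta$ together, where $\eta$ is drawn from the kernel. For objectives of smoothness $\alpha$, both questions are answered by the condition
$$1+\frac{2}{N+\alpha}<q<1+\frac2N. \tag{1}$$
Under (1), our algorithm converges almost surely to a nearly optimal cost (Theorem 7). The accuracy depends on $J$ only through its smoothness and growth constants, however many local minima it has. With a slowly increasing $\lambda$, the algorithm finds a unique global minimizer exactly (Theorem 8). Conversely, every even kernel other than a $q$-Gaussian satisfying (1) leaves spurious local maximizers of $u$ for some objective (Theorem 9).

The link between these kernels and elliptic equations is classical. They are the Poisson kernels of the extension problem of Molchanov and Ostrovskii [18] and Caffarelli and Silvestre [19]. Related incompressible flows are used in generative modeling [20]. We show that each *random* step of a suitable algorithm preserves a fixed measure exactly, whatever the objective and the noise. This excludes convergence to all saddle points, including degenerate ones that results such as [21] do not cover.

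Two other precedents should be mentioned. Deriving a differential equation for a kernel from a condition on extrema is an idea from scale-space theory [22], where a different condition singles out the Gaussian. In feature selection, Ruan, Liu and Jordan [23] remove bad boundary stationary points by a change of kernel.

Section 2 studies the $q$-Gaussian SF as a function of location and scale. Section 3 states the problem and the algorithm, and Section 4 gives the convergence results. Section 5 treats all other kernels, and Section 6 concludes. The proofs are in Appendix A.

## 2 Joint gradient estimation using $q$-Gaussian SF

Let $\eta$ have an even probability density $G$ on $\mathbb R^N$. Write $z=(\theta,\beta)$ and $\mathbb H=\mathbb R^N\times(0,\infty)$, and identify $y\in\mathbb R^N$ with the boundary point $(y,0)$. The smoothed functional of a bounded measurable $f$ is
$$S[f](z)=\mathsf E f(\theta+\beta\eta).$$
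Since $G$ is even, this is also the two-sided SF of [4]. If $f$ is continuous, then $S[f]$ is continuous on the closure $\overline{\mathbb H}$ and equals $f$ at $\beta=0$. For functions on $\mathbb H$, $\nabla$ denotes the gradient in $z$.

### 2.1 $q$-Gaussian smoothed functionals

For $1<q<1+\frac2N$, put
$$p=\frac1{q-1},\qquad \nu=2p-N>0,\qquad G_q(\eta)=c_q(1+|\eta|^2)^{-p},$$
where $c_q$ normalizes the density. This is the kernel of [8] with $\eta$ divided by $\sqrt\nu$. The Cauchy kernel has $\nu=1$, and we let $G_1$ be the standard Gaussian. A *$q$-Gaussian kernel* is the image of $G_q$ under an invertible linear map. Condition (1) says that $0<\nu<\alpha$.

Until Section 5 we take $G=G_q$ with $q>1$. The perturbed parameter $y=\theta+\beta\eta$ then has density
$$k(z,y)=c_q\,\beta^\nu|z-y|^{-2p}.$$
Since $\beta\le|z-y|$,
$$\beta|\nabla k|+\beta^2\|\nabla^2k\|\le Ck. \tag{2}$$
Here and below, $c$ and $C$ are positive constants that may change from line to line.

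**Lemma 1** ([18, 19]). *For each $y$, $\operatorname{div}\big(\beta^{1-\nu}\nabla k(\cdot,y)\big)=0$ on $\mathbb H$. Hence $u=S[f]$ is real analytic on $\mathbb H$ and satisfies*
$$\operatorname{tr}\nabla^2_\theta u+\partial_\beta^2u+\frac{1-\nu}{\beta}\,\partial_\beta u=0. \tag{3}$$

The first term in (3) is the trace of the smoothed Hessian, the matrix estimated in [8]. At a critical point, it is cancelled exactly by the curvature in $\beta$.

### 2.2 One-simulation estimate and its flow

Define the vector field $X_y=\beta^2\nabla\log k(\cdot,y)$. With $\eta=(y-\theta)/\beta$,
$$X_y(z)=\beta\,\psi(\eta),\qquad \psi(\eta)=\left(\frac{2p\,\eta}{1+|\eta|^2},\ \ \nu-\frac{2p}{1+|\eta|^2}\right). \tag{4}$$
Differentiating under the integral gives
$$\beta^2\nabla S[f](z)=\int f(y)X_y(z)\,k(z,y)\,dy. \tag{5}$$
Thus one simulation at $y$ estimates the whole gradient. The first component is the usual $q$-Gaussian SF estimate [7]. The second pushes $\beta$ up when a rewarding sample is far from $\theta$, and down when it is near.

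Our algorithm moves along the flow of $X_y$, which has a closed form. Let
$$\mu(dz)=\beta^{-1-\nu}\,d\theta\,d\beta .$$

**Lemma 2.** *The flow $\Phi^y_t$ of $X_y$ exists for all $t\in\mathbb R$ and is given by*
$$\Phi_t^y(\theta,\beta)=\big(\theta+(1-w)\beta\eta,\ \ we^{\nu t}\beta\big),\qquad w=\left(\frac{1+|\eta|^2}{e^{2\nu t}+|\eta|^2}\right)^{p/\nu}. \tag{6}$$
*It preserves the measure $k(z,y)\mu(dz)$.*

## 3 Global optimization of a simulated cost

### 3.1 Problem framework

**Assumption 1.** The function $J:\mathbb R^N\to[0,\infty)$ attains its minimum $J^*$ at a point $\theta^*$. There are $\alpha\in(0,2]$ and $L,R>0$ such that:

1. $J(\theta)-J^*\ge\log(|\theta-\theta^*|/R)$ for all $\theta\ne\theta^*$.
2. Whenever $|x-y|\le1$, we have $|J(x)-J(y)|\le L|x-y|^\alpha$ if $\alpha\le1$, and $|\nabla J(x)-\nabla J(y)|\le L|x-y|^{\alpha-1}$ if $\alpha>1$.

**Assumption 2.** A simulation at $y$ with exponent $\lambda>0$ returns a value $F\in[0,1]$. Given the past and $y$, the law of $F$ depends only on $(y,\lambda)$, and its mean is $e^{-\lambda J(y)}$.

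Exact evaluations of $J$ clearly suffice. The assumptions also cover noisy constrained problems. Let $J_0$ be Lipschitz on a compact convex set $\mathcal C$, and suppose that independent observations $h_i\in[0,1]$ with mean $J_0$ can be generated at any point of $\mathcal C$. With $\mathcal P_{\mathcal C}$ the projection onto $\mathcal C$, put
$$J(y)=J_0(\mathcal P_{\mathcal C}\,y)+\operatorname{dist}(y,\mathcal C).$$
This function has the same minimizers as $J_0$ and satisfies Assumption 1 with $\alpha=1$. Take a Poisson$(\lambda)$ number $M$ of observations at $\mathcal P_{\mathcal C}\,y$, and return
$$F=e^{-\lambda\operatorname{dist}(y,\mathcal C)}\prod_{i=1}^M(1-h_i).$$
This is the standard Poisson estimator [24], and it satisfies Assumption 2.

We write $f=e^{-\lambda J}$ and $u=S[f]$. The points that we wish to exclude are the following.

**Definition 1.** A point $(\theta,\beta)$ is an *$\varepsilon$-trap* if it is a local maximizer of $u$ on $\overline{\mathbb H}$ and $\mathsf EJ(\theta+\beta\eta)>J^*+\varepsilon$.

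### 3.2 Proposed joint gradient technique

**Assumption 3.** The step-sizes are $a_n=a/(n+1)^\gamma$, with $a>0$ and $\frac34<\gamma\le1$.

We call the algorithm J$q$-SF1, since it updates $\theta$ and $\beta$ jointly using one simulation.

**Algorithm 1 (J$q$-SF1).** Fix $q\in(1,1+\frac2N)$, deterministic exponents $\lambda_n>0$ and an initial point $z_0\in\mathbb H$. For $n=0,1,2,\dots$:

1. Draw $\eta_n$ from $G_q$, independently of the past.
2. Simulate at $y_n=\theta_n+\beta_n\eta_n$ with exponent $\lambda_n$, and obtain $F_n$.
3. Compute $w_n$ from (6) with $\eta=\eta_n$ and $t=a_nF_n$.
4. Set $\theta_{n+1}=\theta_n+(1-w_n)\beta_n\eta_n$ and $\beta_{n+1}=w_ne^{\nu a_nF_n}\beta_n$.

In short, $z_{n+1}=\Phi^{y_n}_{a_nF_n}(z_n)$. By (5), this is a stochastic gradient step up to terms of order $a_n^2$. No schedule for $\beta_n$ is prescribed.

## 4 Convergence of the proposed algorithm

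We begin with the behavior of $u$ near $\beta=0$. Put
$$Tf(\theta,x)=\tfrac12\big(f(\theta+x)+f(\theta-x)\big)-f(\theta),\qquad D(\theta)=\int\frac{Tf(\theta,x)}{|x|^{N+\nu}}\,dx .$$
Thus $D$ is a negative multiple of the fractional Laplacian of $f$. For $\nu<\alpha$, we call $\lambda$ *admissible* if $\lambda>N+\nu$ and $\lambda L\ge1$. For such $\lambda$, define
$$\varepsilon(\lambda)=\frac{(N+\nu)\log\big(1+R(\lambda L)^{1/\alpha}\big)+\log\frac{2eN\alpha}{\nu(\alpha-\nu)}}{\lambda-N-\nu}. \tag{7}$$
As $\lambda\to\infty$, $\varepsilon(\lambda)\sim\frac{N+\nu}{\alpha}\cdot\frac{\log\lambda}{\lambda}$.

**Lemma 3.** *Let Assumption 1 and (1) hold, and let $\lambda$ be admissible. Then $\beta^{1-\nu}\partial_\beta u$ extends continuously to $\overline{\mathbb H}$, with boundary values $c_q\nu D(\theta)$. Moreover, $D(\theta)>0$ whenever $J(\theta)>J^*+\varepsilon(\lambda)$.*

The boundary formula is that of [19], and it explains condition (1). At a poor local minimum, opening the kernel to width $\beta$ loses order $\beta^\alpha$ nearby and gains order $\beta^\nu$ from better regions far away.

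**Proposition 4.** *Under the hypotheses of Lemma 3, every local maximizer of $u$ on $\overline{\mathbb H}$ has the form $(\theta,0)$, where $\theta$ is a local minimizer of $J$ with $J(\theta)\le J^*+\varepsilon(\lambda)$.*

In particular, suppose that $J$ takes finitely many values at its local minimizers. Then for large $\lambda$, every local maximizer of $u$ is global.

Proposition 4 does not yet give convergence, since $u$ may have degenerate saddle points. The next lemma shows that the iterates cannot concentrate near them.

**Lemma 5.** *Under Assumption 2, each step of J$q$-SF1 leaves $\mu$ invariant. Hence, if the law of $z_0$ is at most $K\mu$ for a constant $K$, so is the law of every $z_n$.*

We also need a form of the usual stochastic approximation expansion. Call $\Psi\in C^2(\mathbb H)$ *regular* if $\beta|\nabla\Psi|+\beta^2\|\nabla^2\Psi\|$ is bounded. The functions $\log\beta$ and $\log|z|$ are regular. By (2), so are $u$ and $\log u$.

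**Lemma 6.** *Let Assumptions 2 and 3 hold, let $\Psi$ be regular, and put $u_n=S[e^{-\lambda_nJ}]$. Then*
$$\Psi(z_{n+1})=\Psi(z_n)+a_n\beta_n^2\,\nabla\Psi(z_n)\cdot\nabla u_n(z_n)+e_n, \tag{8}$$
*where $e_n=a_n\xi_n+O(a_n^2)$ and the $\xi_n$ are uniformly bounded martingale differences. For each $b\in(0,\gamma-\frac12)$, almost surely $\sum e_n$ converges and $\sum_{m\ge n}e_m=O(n^{-b})$.*

These results combine to give the main convergence theorem.

**Theorem 7.** *Let Assumptions 1–3 and (1) hold, and let $\lambda_n\equiv\lambda$ be admissible. For Lebesgue-almost every $z_0\in\mathbb H$, with probability one, $\beta_n\to0$, the sequence $J(\theta_n)$ converges, and*
$$\lim_{n\to\infty}J(\theta_n)\le J^*+\varepsilon(\lambda).$$

Drawing $z_0$ from any density avoids the exceptional initial points. When the minimizer is unique, the remaining error can also be removed.

**Theorem 8.** *Let Assumptions 1–3 and (1) hold, and let $\theta^*$ be the only global minimizer. Suppose that $\lambda_n\to\infty$ and*
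$$\sum_n a_n\lambda_n^{-N/\alpha}e^{-\lambda_nJ^*}=\infty. \tag{9}$$
*Then $(\theta_n,\beta_n)\to(\theta^*,0)$ almost surely, for every $z_0\in\mathbb H$.*

Condition (9) holds for every $J$ if $\gamma<1$ and $\lambda_n=\sqrt{\log(n+2)}$. This choice needs no knowledge of $L$, $R$ or $J^*$. Barrier heights do not appear in (9). If $J^*=0$ and $\gamma<1$, then $\lambda_n$ may grow polynomially.

## 5 Comparison with other smoothing kernels

We now allow any even density $G$. We do not assume that it is smooth or elliptical, or that it has moments.

**Theorem 9.** *Let $G$ be an even probability density on $\mathbb R^N$ and let $\alpha\in(0,2]$. The following are equivalent.*

1. *For every $J$ satisfying Assumption 1 with exponent $\alpha$, and every $\varepsilon>0$, the functional $S[e^{-\lambda J}]$ has no $\varepsilon$-trap once $\lambda$ is large enough.*
2. *$G$ is a $q$-Gaussian kernel with $1+\frac2{N+\alpha}<q<1+\frac2N$.*

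*If statement 2 fails, there are a single $J$ and a single $\varepsilon>0$ for which an $\varepsilon$-trap exists for all large $\lambda$.*

The proof identifies how each kernel fails.

| Kernel | Traps for large $\lambda$ |
|---|---|
| Any even density that is not a $q$-Gaussian with $q\ge1$, including uniform kernels and $q<1$ | At some $\beta>0$, for a suitable $J$ |
| $q$-Gaussian with $1\le q\le1+\frac2{N+\alpha}$ | At $\beta=0$, for a suitable $J$ |
| $q$-Gaussian with $1+\frac2{N+\alpha}<q<1+\frac2N$ | None |

The Cauchy kernel succeeds exactly when $\alpha>1$. Objectives that are only Lipschitz require $q$ beyond the Cauchy value, so the larger family of [7, 8] is needed for them.

Finally, the accuracy in Proposition 4 and the range of $q$ in Theorem 7 are both sharp.

**Proposition 10.** *Let $G=G_q$ with $1<q<1+\frac2N$.*

1. *If $\nu<\alpha$, there are constants $L,R,C$ with the following property. For each large $\lambda$, some $J$ satisfying Assumption 1 with these constants gives a local maximizer $(\theta,0)$ of $u$ with $J(\theta)-J^*\ge\big(\frac{N+\nu}\alpha\log\lambda-C\big)/\lambda$.*
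2. *If $\nu\ge\alpha$, some $J$ satisfying Assumption 1 has the following property. For every constant exponent $\lambda$ and every $\delta>0$, there are $a>0$ and a nonempty open set of initial points from which $J(\theta_n)\ge J^*+1$ for all $n$, with probability at least $1-\delta$.*

## 6 Conclusions

When the smoothing parameter is optimized along with $\theta$, the heavy-tailed $q$-Gaussians are the only even densities that remove the poor local optima of $e^{-\lambda J}$ for every objective. With these kernels, a stochastic gradient recursion is globally convergent with probability one.

The results are asymptotic, and we claim no rate. In the worst case, global optimization over this class needs a number of simulations exponential in $N$ [25]. We have also assumed independent simulations, so a single continuing Markov trajectory, as in [8], is not covered. Extending Lemma 5 to that setting is open. In practice, a Newton method such as that of [8] is a natural way to finish the search once $\beta_n$ is small.

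## Appendix A: Details of the analysis

We use the strong maximum principle, the analyticity of solutions of elliptic equations with analytic coefficients, and the following inequality.

*Łojasiewicz inequality* [26]. If $U$ is real analytic near $\bar z$, there are $c>0$ and $\vartheta\in(0,1)$ such that $|\nabla U|\ge c|U-U(\bar z)|^\vartheta$ near $\bar z$.

### Proofs of results in Section 2

**Proof of Lemma 1.** Put $s=|z-y|^2$ and drop the factor $c_q$. Then $\beta^{1-\nu}\partial_\beta k=\nu s^{-p}-2p\beta^2s^{-p-1}$, and
$$\partial_\beta(\beta^{1-\nu}\partial_\beta k)=-2p(\nu+2)\beta s^{-p-1}+4p(p+1)\beta^3s^{-p-2},$$
$$\beta^{1-\nu}\operatorname{tr}\nabla_\theta^2k=-2pN\beta s^{-p-1}+4p(p+1)\beta|\theta-y|^2s^{-p-2}.$$
The sum is $2p\beta s^{-p-1}(2p-N-\nu)=0$. By (2) we may differentiate $u=\int fk\,dy$ under the integral. This gives (3), and analyticity follows. ∎

**Proof of Lemma 2.** Along the flow, (4) gives $\dot\eta=-\dot\theta/\beta-\eta\dot\beta/\beta=-\nu\eta$. Therefore
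$$\frac{d}{dt}\log\beta=\nu-\frac{2p}{1+|\eta(0)|^2e^{-2\nu t}}.$$
Integrating gives $\beta(t)=we^{\nu t}\beta(0)$. Hence $y-\theta(t)=\beta(t)\eta(t)=w\,(y-\theta(0))$, which proves (6) for all real $t$. By Lemma 1,
$$\operatorname{div}(k\beta^{-1-\nu}X_y)=\operatorname{div}(\beta^{1-\nu}\nabla k)=0.$$
Liouville's theorem gives the invariance. ∎

### Proofs of results in Section 4

**Proof of Lemma 3.** The last component of $\psi$ is even and has mean zero under $G_q$. Thus (5) gives
$$\beta^{1-\nu}\partial_\beta u=c_q\int\Big(\nu-\frac{2p\beta^2}{\beta^2+|x|^2}\Big)\frac{Tf(\theta,x)}{(\beta^2+|x|^2)^p}\,dx .$$
The function $f$ is bounded and locally has the Hölder regularity of $J$. Hence $|Tf(\theta,x)|\le C\min(1,|x|^\alpha)$, locally uniformly in $\theta$. Since $0<\nu<\alpha$, dominated convergence proves the first claim.

Put $r=(\lambda L)^{-1/\alpha}\le1$, $d=|\theta-\theta^*|$ and $\Delta=J(\theta)-J^*$. For $|x|\le r$, Assumption 1 gives $TJ(\theta,x)\le L|x|^\alpha$ and $J(\theta^*+x)\le J^*+L|x|^\alpha$. Using convexity of the exponential, we get
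$$Tf(\theta,x)\ge-f(\theta)(|x|/r)^\alpha,\qquad f(\theta^*+x)\ge f(\theta^*)/e. \tag{10}$$

Suppose first that $d>r$. Consider the ball of radius $r$ about $\theta^*$. Its half facing away from $\theta$ lies at distance between $r$ and $d+r$ from $\theta$. Let $v$ be the volume of the unit ball. Splitting the integral for $D$ at $|x|=r$ gives
$$D(\theta)\ge-f(\theta)\,Nv\,r^{-\nu}\Big(\frac1{\alpha-\nu}+\frac1\nu\Big)+\frac{f(\theta^*)\,v\,r^N}{2e\,(d+r)^{N+\nu}}.$$
So $D(\theta)\le0$ implies
$$e^{\lambda\Delta}\le\frac{2eN\alpha}{\nu(\alpha-\nu)}\,(1+d/r)^{N+\nu}.$$
This inequality also holds when $d\le r$, because then $\lambda\Delta\le1$. Assumption 1 gives $d\le Re^\Delta$, so $1+d/r\le e^\Delta(1+R/r)$. Taking logarithms yields $\Delta\le\varepsilon(\lambda)$. ∎

**Proof of Proposition 4.** The function $f$ vanishes at infinity, and $k(z,y)\le c_q|z-y|^{-N}$. Therefore
$$u(z)\to0\quad\text{as }|z|\to\infty. \tag{11}$$
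Since $u>0$, it is not constant. A local maximum in $\mathbb H$ would make $u$ locally constant by the strong maximum principle, and then constant by analyticity. So every local maximizer has $\beta=0$, and its $\theta$ is a local minimizer of $J$. If $J(\theta)>J^*+\varepsilon(\lambda)$, Lemma 3 shows that $u(\theta,\beta)$ is strictly increasing for small $\beta$, a contradiction. ∎

**Proof of Lemma 5.** Let $Q(y,\cdot)$ be the law of $F_n$ given $y_n=y$. For measurable $\varphi\ge0$, Tonelli's theorem and Lemma 2 give
$$\int\mathsf E[\varphi(z_{n+1})\mid z_n=z]\,\mu(dz)=\int dy\int Q(y,ds)\int\varphi(\Phi^y_{a_ns}z)\,k(z,y)\,\mu(dz)$$
$$=\int dy\int\varphi(z)\,k(z,y)\,\mu(dz)=\int\varphi\,d\mu .$$
The second claim follows by induction, since $(z_n)$ is a Markov chain. ∎

**Proof of Lemma 6.** We have $X_y(z)=(0,\nu\beta)-2p\beta^2(z-y)/|z-y|^2$. So $|X_y|\le C\beta$, and the Jacobian of $X_y$ is bounded, uniformly in $y$ and $z$. The first two derivatives of $t\mapsto\Psi(\Phi_t^yz)$ are therefore uniformly bounded. Taylor's formula gives
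$$\Psi(z_{n+1})=\Psi(z_n)+a_nF_nX_{y_n}(z_n)\cdot\nabla\Psi(z_n)+O(a_n^2).$$
By (5), the conditional mean of $F_nX_{y_n}(z_n)$ is $\beta_n^2\nabla u_n(z_n)$. This proves (8).

Since $2(\gamma-b)>1$ and $2\gamma-b>1$, martingale convergence shows that $\sum(n+1)^be_n$ converges almost surely. Summation by parts gives the remaining claims. ∎

**Proof of Theorem 7.**

*Step 1: the smoothed value converges.* Put $U=\log u$ and $g_n=\beta_n|\nabla u(z_n)|/\sqrt{u(z_n)}$. By (8),
$$U(z_{n+1})=U(z_n)+a_ng_n^2+e_n .$$
Since $U\le0$, almost surely $s_n:=\sum_{m\ge n}a_mg_m^2$ is finite and $U(z_n)$ has a finite limit $U_\infty$. By (11), the sequence $(z_n)$ is bounded. Since $\gamma>\frac34$, we can fix $b\in(1-\gamma,\gamma-\frac12)$. For a finite random constant $C_0$ and all $n\ge1$,
$$|U_\infty-U(z_n)-s_n|\le C_0n^{-b}. \tag{12}$$

*Step 2: the total drift on each compact set is finite.* This step follows the Łojasiewicz method for stochastic gradient search; see Tadić [27]. Fix a sample path as in Step 1 and a compact set $\mathcal K\subset\mathbb H$. Cover $\mathcal K\cap\{U=U_\infty\}$ by finitely many Łojasiewicz neighborhoods. This gives $c>0$ and $\vartheta\in(0,1)$ such that
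$$g_n\ge c\,|U(z_n)-U_\infty|^\vartheta$$
for all large $n$ with $z_n\in\mathcal K$. We divide these indices into two classes.

If $s_n>2C_0n^{-b}$, then (12) gives $g_n\ge cs_n^\vartheta$. Hence $a_ng_n\le C(s_n-s_{n+1})s_n^{-\vartheta}$. These terms sum to at most $C\int_0^{s_0}s^{-\vartheta}ds<\infty$.

Now consider the remaining indices in a block $[2^j,2^{j+1})$. Their sum of $a_ng_n^2$ is at most the value of $s_n$ at the first of them, hence at most $2C_02^{-jb}$. By the Cauchy–Schwarz inequality, their sum of $a_ng_n$ is at most $C2^{j(1-\gamma-b)/2}$. This is summable in $j$. Consequently
$$\sum_na_n|\nabla u(z_n)|\,\mathbf 1\{z_n\in\mathcal K\}<\infty. \tag{13}$$

By (8) and (13), $\Psi(z_n)$ converges almost surely for each $\Psi\in C_c^\infty(\mathbb H)$. Apply this to bump functions with rational centers and radii. It follows that, if $(z_n)$ has a limit point in $\mathbb H$, then it converges to that point. By (13) and $\sum a_n=\infty$, that point belongs to $\Gamma=\{z\in\mathbb H:\nabla u(z)=0\}$.

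*Step 3: there is no interior limit.* Since $u$ is analytic and nonconstant, $\mu(\Gamma)=0$. Let $z_0$ be uniform on a closed ball in $\mathbb H$, so that its law is at most $K\mu$ for some $K$. For each open set $O\supset\Gamma$, Fatou's lemma and Lemma 5 give
$$\mathsf P(z_n\text{ converges to a point of }\Gamma)\le\liminf_n\mathsf P(z_n\in O)\le K\mu(O).$$
The right side can be made arbitrarily small. So, for almost every $z_0$, there is almost surely no limit point in $\mathbb H$. Since $(z_n)$ is bounded, $\beta_n\to0$.

*Step 4: the limit is nearly optimal.* By continuity of $u$ on $\overline{\mathbb H}$, we have $J(\theta_n)\to-U_\infty/\lambda$. Suppose that this limit exceeds $J^*+\varepsilon(\lambda)$. Then $D>0$ at every limit point of $(\theta_n)$. By Lemma 3, $\partial_\beta u(z_n)>0$ for all large $n$. Taking $\Psi=\log\beta$ in (8) shows that $\log\beta_n$ is bounded below. This contradicts $\beta_n\to0$. ∎

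**Proof of Theorem 8.** Translate so that $\theta^*=0$, and fix $\delta\in(0,1)$. Put
$$\omega=\beta/|z|\in(0,1],\qquad\kappa=\tfrac12(\alpha-\nu)\in(0,1),\qquad k_0=k(z,0)=c_q\omega^\nu|z|^{-N}.$$
We use the two regular functions
$$V=N\log|z|-\nu\log\omega=-\log(k_0/c_q),\qquad W=\log|z|-\omega^\kappa .$$
All estimates below are uniform over $|z|\ge\delta$.

*Step 1: samples near the minimizer.* For $|y|\le\tau\delta$ with $\tau$ small, the formula for $X_y$ gives
$$X_y\cdot\nabla\log|z|=\omega^2\big(-N+O(\tau)\big),\qquad X_y\cdot\nabla\log\omega=\nu(1-\omega^2)+O(\tau).$$
Hence
$$X_y\cdot\nabla V=-N^2\omega^2-\nu^2(1-\omega^2)+O(\tau),$$
$$X_y\cdot\nabla W=-\omega^\kappa\big(N\omega^{2-\kappa}+\kappa\nu(1-\omega^2)+O(\tau)\big).$$
Fix $\tau$ so small that, for all these $y$,
$$X_y\cdot\nabla V\le-c,\qquad X_y\cdot\nabla W\le-c\,\omega^\kappa,\qquad k(z,y)\ge k_0/2. \tag{14}$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $|y|\le\tau\delta/2$ and to $0$ on $|y|\ge\tau\delta$. Put
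$$Z_n=\int\chi\, e^{-\lambda_nJ}\,dy,\qquad \phi_n=(1-\chi)e^{-\lambda_nJ}.$$
By (10), $Z_n\ge c\lambda_n^{-N/\alpha}e^{-\lambda_nJ^*}$ for large $n$. So (9) gives $\sum a_nZ_n=\infty$.

*Step 2: the other samples.* Uniqueness of the minimizer and the growth condition give $J(y)-J^*\ge c\log(2+|y|)$ for $|y|\ge\tau\delta/2$. If $\alpha>1$, we also have $|\nabla J(y)|\le C(1+|y|)$. The $C^\alpha$ norm of $\phi_n$ on the unit ball about $y$ is therefore at most $C\lambda_n^2e^{-\lambda_nJ^*}(2+|y|)^{2-c\lambda_n}$ for large $n$.

Put $\alpha'=\min(\alpha,1)$. It follows that there is $\epsilon_n=o(Z_n)$ such that, for all $y$ and $0<|x|\le1$,
$$\phi_n(y)+\frac{|\phi_n(y+x)-\phi_n(y)|}{|x|^{\alpha'}}+\frac{|T\phi_n(y,x)|}{|x|^\alpha}\le\frac{\epsilon_n}{(1+|y|)^{N+2}}. \tag{15}$$
We claim that
$$|\beta\,\partial_\beta S[\phi_n]|\le C\epsilon_nk_0,\qquad|\beta\nabla_\theta S[\phi_n]|\le C\epsilon_nk_0\,\omega^{\kappa-1}. \tag{16}$$

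If $\omega\ge\frac12$, then $k(z,y)\le Ck_0$ for every $y$. In this case (16) follows from (2) and $\int\phi_n\le C\epsilon_n$.

If $\omega<\frac12$, then $|\theta|\ge|z|/2$. Put $B=\epsilon_n\beta^\nu|z|^{-N-2}$. Since $|z|\ge\delta$ and $\nu<2$, we have $B\le C\epsilon_nk_0$. As $\psi$ has mean zero,
$$\beta\nabla S[\phi_n]=\int k(z,\theta+x)\,\psi(x/\beta)\,\big(\phi_n(\theta+x)-\phi_n(\theta)\big)\,dx .$$
Here $\psi$ is bounded and $k(z,\theta+x)\le c_q\beta^\nu|x|^{-N-\nu}$. We bound the parts of this integral using (15).

- On $|x|>1$, the term $\phi_n(\theta)$ contributes at most $CB$.
- On $|x|>1$, write $y=\theta+x$ in the term $\phi_n(\theta+x)$. Points with $|z-y|\ge|z|/2$ have $k\le Ck_0$ and contribute at most $C\epsilon_nk_0$. The other points have $|y|\ge|z|/2$ and contribute at most $CB$.
- On $|x|\le1$, consider the last component of $\psi$. It is even, so the difference may be replaced by $T\phi_n(\theta,x)$. Since $\alpha>\nu$, the contribution is at most $CB$.
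- On $|x|\le1$, the other components of $\psi(\eta)$ have norm at most $2p|\eta|^{1-\kappa}$. Since $\alpha'+1-\kappa\ge\alpha-\kappa>\nu$, their contribution is at most $CB\beta^{\kappa-1}\le CB\omega^{\kappa-1}$.

This proves (16). In turn, (16) gives
$$|\beta^2\nabla\log\beta\cdot\nabla S[\phi_n]|\le C\epsilon_nk_0,\qquad|\beta^2\nabla\log|z|\cdot\nabla S[\phi_n]|\le C\epsilon_nk_0\,\omega^\kappa .$$
Combine these bounds with (5), (14) and $\epsilon_n=o(Z_n)$. For all large $n$ and all $|z|\ge\delta$,
$$\beta^2\nabla V\cdot\nabla u_n\le-cZ_nk_0,\qquad\beta^2\nabla W\cdot\nabla u_n\le0. \tag{17}$$

*Step 3: conclusion.* Work on the event of probability one where the error series in (8) converge for $V$ and $W$. Suppose that $|z_n|\ge\delta$ for all large $n$. By (17), $V(z_n)$ is bounded above, so $k(z_n,0)$ is bounded away from zero. Then (17) and $\sum a_nZ_n=\infty$ force $V(z_n)\to-\infty$. This contradicts $V(z_n)\ge N\log\delta$.

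Thus $|z_n|<\delta$ infinitely often. For large $n$, let $m\le n$ be the last such time, so that $m\to\infty$ with $n$. The step at time $m$ changes $W$ by $O(a_m)$, and (17) applies to the later steps. Hence
$$\log|z_n|-1\le W(z_n)\le W(z_m)+o(1)\le\log\delta+o(1).$$
So $\limsup|z_n|\le e\delta$ almost surely. Let $\delta\to0$ along a sequence. ∎

### Proofs of results in Section 5

**Proof of Theorem 9.** Assume statement 2. A linear change of variables reduces $G$ to $G_q$ and preserves Assumption 1, with new $L$ and $R$. Since $\varepsilon(\lambda)\to0$, Proposition 4 gives statement 1.

For the converse, we construct traps whenever statement 2 fails. For $\varphi\in C_c^\infty(\mathbb R^N)$, the function $S[\varphi]$ is smooth on $\mathbb H$, whatever $G$ is. Put $\bar z=(0,1)$. There are two cases.

*Case A: some $S[\varphi]$ has zero gradient and negative definite Hessian at $\bar z$.*

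Choose $t>0$ so small that $\varphi_1=\frac14+t\varphi$ takes values in $[\frac18,\frac12]$. On a small closed ball $\mathcal B\subset\mathbb H$ about $\bar z$, the function $g=\varphi_1$ satisfies
$$S[g](\bar z)>\max_{\partial\mathcal B}S[g],\qquad\max_{\mathcal B}S[g]<1. \tag{18}$$

Consider the cubes of a grid of side $1/j$ that lie within distance $j$ of the origin. In each, place a concentric closed cube whose volume fraction is the value of $\varphi_1$ at the center. The unions $A_j$ of these cubes are compact, and $\mathbf 1_{A_j}\to\varphi_1$ weak-$*$ in $L^\infty$. The densities of $\theta+\beta\eta$, for $z\in\mathcal B$, form a compact subset of $L^1$. Hence $S[\mathbf 1_{A_j}]\to S[\varphi_1]$ uniformly on $\mathcal B$. So (18) holds for $g=\mathbf 1_A$, for some nonempty compact set $A$.

Take a smooth $J\ge0$ that vanishes exactly on $A$ and equals $|\theta|$ for large $|\theta|$. It satisfies Assumption 1 with $J^*=0$. As $\lambda\to\infty$, $e^{-\lambda J}$ decreases to $\mathbf 1_A$. By Dini's theorem, $S[e^{-\lambda J}]\to S[\mathbf 1_A]$ uniformly on $\mathcal B$. For all large $\lambda$, there is therefore a local maximizer in the interior of $\mathcal B$.

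By the second part of (18), the continuous function $S[\min(J,1)]$ is positive on $\mathcal B$. Let $\varepsilon$ be half its minimum there. These maximizers are then $\varepsilon$-traps.

*Case B: no such $\varphi$ exists.* We first show that $G$ is a $q$-Gaussian kernel with $q\ge1$.

The linear space $\{\nabla^2S[\varphi](\bar z):\nabla S[\varphi](\bar z)=0\}$ misses the open convex cone of negative definite matrices. By separation, it is orthogonal to some nonzero positive semidefinite matrix $M$. The linear functional $\varphi\mapsto\operatorname{tr}(M\nabla^2S[\varphi](\bar z))$ thus vanishes whenever $\nabla S[\varphi](\bar z)$ does. So there is $m\in\mathbb R^{N+1}$ with
$$\operatorname{tr}\big(M\nabla^2S[\varphi](\bar z)\big)+m\cdot\nabla S[\varphi](\bar z)=0\quad\text{for all }\varphi .$$

Replace $\varphi(\eta)$ by $\varphi(-\eta)$. Since $G$ is even, this changes the signs of $\nabla_\theta S[\varphi]$ and $\partial_\beta\nabla_\theta S[\varphi]$ at $\bar z$, and fixes the other terms. Averaging the two identities gives
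$$\mathsf E\Big[\operatorname{tr}\big((\Sigma+\sigma\eta\eta^T)\nabla^2\varphi(\eta)\big)+b\,\eta\cdot\nabla\varphi(\eta)\Big]=0. \tag{19}$$
Here $\Sigma\succeq0$ and $\sigma\ge0$ are the diagonal blocks of $M$, which are not both zero, and $b$ is the last entry of $m$.

Fix a unit vector $v$. Let $\rho$ be the density of $v\cdot\eta$, and put $s=v^T\Sigma v$. In (19), take $\varphi(\eta)=g(v\cdot\eta)\chi(\eta/j)$, with $g\in C_c^\infty(\mathbb R)$ and $\chi\in C_c^\infty(\mathbb R^N)$ equal to $1$ near the origin. The integrands are bounded uniformly in $j$. Letting $j\to\infty$ gives
$$\int\big((s+\sigma x^2)g''(x)+bx\,g'(x)\big)\rho(x)\,dx=0 .$$
The distribution $((s+\sigma x^2)\rho)'-bx\rho$ is therefore constant. It is also odd, so
$$\big((s+\sigma x^2)\rho\big)'=bx\rho . \tag{20}$$

Suppose that $\sigma=0$. Some $v$ has $s>0$, and for it (20) gives $\rho\propto e^{bx^2/(2s)}$. So $b<0$. A direction with $s=0$ would then give $x\rho=0$, which is impossible for a density. Thus $\Sigma\succ0$, and each $v\cdot\eta$ is centered Gaussian with variance $v^T\Sigma v/|b|$. By the Cramér–Wold theorem, $G$ is Gaussian.

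Suppose that $\sigma>0$, and rescale so that $\sigma=1$. Then (20) gives $\rho\propto(s+x^2)^{b/2-1}$ on $x\neq0$. Integrability forces $s>0$ for every $v$, and $b<1$. These are the marginals of the image of $G_q$ under $\Sigma^{1/2}$, with $\nu=1-b$. By the Cramér–Wold theorem, $G$ is this $q$-Gaussian kernel.

Since statement 2 fails, either $G$ is Gaussian or $\nu\ge\alpha$. Choose $J$ smooth away from the origin, with minimum $0$, equal to $1+|\theta|^\alpha$ on the unit ball and to $|\theta|$ for large $|\theta|$. It satisfies Assumption 1. Fix any $\lambda>0$. Then $f(0)-f(y)\ge c|y|^\alpha$ for $|y|\le1$, and $f(0)-f(y)\ge-1$ everywhere. At least one of the points $\theta\pm\beta\eta$ has norm at least $\beta|\eta|$. So, for $|\theta|\le\frac12$, symmetry gives
$$f(0)-u(\theta,\beta)\ge\frac c2\,\beta^\alpha\,\mathsf E\Big[|\eta|^\alpha\,;\ |\eta|\le\tfrac1{2\beta}\Big]-\mathsf P\Big(|\eta|>\tfrac1{2\beta}\Big).$$

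If $G$ is Gaussian or $\nu>\alpha$, the last probability is $o(\beta^\alpha)$. If $\nu=\alpha$, it is $O(\beta^\alpha)$, while the truncated moment tends to infinity. In each case the right side is positive for small $\beta>0$. Also $f(\theta)<f(0)$ for $0<|\theta|\le1$. Hence $(0,0)$ is a strict local maximizer of $u$, and it is a $\frac12$-trap for every $\lambda$. ∎

**Proof of Proposition 10.** *Part 1.* Fix $\theta^*$ with $|\theta^*|=3$. Let $J_1\ge0$ vanish only at $0$ and $\theta^*$, and be smooth elsewhere. Let it equal $|\theta|^\alpha$ and $|\theta-\theta^*|^\alpha$ on the unit balls about these points, and $|\theta|$ for large $|\theta|$. Let $\chi$ be a smooth compactly supported cutoff, equal to $1$ on the first ball and $0$ on the second. The functions $J=J_1+\Delta\chi$, for $0<\Delta<1$, satisfy Assumption 1 with common constants.

In the integral for $D(0)$, the integrand is nonpositive on $|x|\le1$. The shell $1\le\lambda^{1/\alpha}|x|\le2$ contributes at most $-ce^{-\lambda\Delta}\lambda^{\nu/\alpha}$. The region $|x|>1$ contributes at most $\int e^{-\lambda J_1}\le C\lambda^{-N/\alpha}$. Thus $D(0)<0$ when $\lambda\Delta=\frac{N+\nu}\alpha\log\lambda-C$ with $C$ large enough. By Lemma 3, $u(\theta,\beta)\le f(\theta)\le f(0)$ near $(0,0)$. So $(0,0)$ is a local maximizer, and $J(0)-J^*=\Delta$.

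*Part 2.* Use the last objective in the proof of Theorem 9. Choose $r\in(0,\frac12)$ such that the origin is the only maximizer of $u$ on $\{z\in\overline{\mathbb H}:|z|\le2r\}$. Then there is $m>0$ with $u\le u(0)-3m$ on the shell $r\le|z|\le2r$.

Start from any $z_0$ with $|z_0|<r$ and $u(z_0)>u(0)-m$. By (8) with $\Psi=u$,
$$u(z_n)\ge u(z_0)+\sum_{j<n}e_j .$$
For small $a$, Doob's inequality shows that all these partial sums exceed $-m$ with probability at least $1-\delta$. On this event, the iterates never enter the shell. Since $\log|z|$ is regular, one step multiplies $|z|$ by at most $e^{Ca}\le2$, so they cannot jump over it. Hence $|\theta_n|<r$ and $J(\theta_n)\ge J^*+1$ for all $n$. ∎
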